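# Index Learning Is Hard When a Class Must Be Left Out

Claude

*Autonomous unpublished manuscript*

**Abstract**

An index classifies an instance by adding up the weighted votes that its features cast for classes. Madani, Connor, and Greiner (2009) showed that optimizing the accuracy or the harmonic rank of an index is NP-hard when each feature may vote for only a constant number $d$ of classes. We give a simpler proof. Among $d+1$ classes, every feature must leave one out, and we read the omitted class as a color. The resulting reduction from hypergraph coloring needs no counting, no normalization of weights, and no exchange argument. It treats both objectives and every $d\ge 1$ at once. It also shows that deciding whether some index makes no mistakes is already NP-hard.

**Keywords:** index learning, many-class learning, NP-hardness, hypergraph coloring

## 1. Introduction

A system that chooses among thousands of classes cannot afford to examine each of them on every instance. An *index* avoids this cost by letting each feature vote for only a few classes. How hard is it to decide which few? Madani et al. (2009, Theorem 2, restated as Theorem 4) showed that finding the best such index for a given sample is NP-hard, whether quality is measured by accuracy or by harmonic rank.

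Their proof matches the number of mistakes of an optimal index to the size of a smallest set cover. To recover a cover from an arbitrary index, it first lowers some weights to a common value. It then rewires features one at a time, checks that each step gains at least as much as it loses, and finally counts the reward. The argument is written out for outdegree 1.

These steps are needed because the optimal index makes mistakes, which must be accounted for. We ask instead whether some index makes *no* mistakes. The two objectives then coincide, there is nothing to count, and a solution to the source problem can be read from the zero weights of the index as it stands.

The contributions of this paper are:

- A short proof of the theorem, by one reduction that serves both objectives and every constant outdegree bound
- A stronger conclusion from the same proof: recognizing the samples that admit a perfect index is NP-hard, so the loss cannot be efficiently approximated within any factor unless P = NP

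Section 2 reviews earlier work. Section 3 gives the definitions and the theorem, and Section 4 contains the whole proof. Section 5 discusses approximation, the number of classes, and ties, and Section 6 concludes. The appendices prove two supplements that the main proof does not use.

## 2. Related Work

The relevant work concerns the complexity of indexing, mistake minimization for halfspaces, and the hardness of finding consistent hypotheses.

Madani et al. (2007) introduced unweighted indices, used as filters ahead of ordinary classifiers, and proved hardness results for learning them. The closest work to ours is Appendix A of Madani et al. (2009), described above. It treats the weighted, ranking problem, and is the only earlier proof of the theorem that we know. Its reduction has the additional property of using just two classes.

With two classes, an index is essentially a halfspace, and minimizing the mistakes of a halfspace has long been known to be NP-hard (Johnson and Preparata, 1978; Höffgen et al., 1995). The covering arguments familiar from that literature can replace the rewiring step of Madani et al., as we show in Appendix A. That route still requires matching upper and lower bounds on the loss, and the cost of a mistake depends on both the objective and the outdegree. Our main proof avoids both complications.

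Reducing a coloring problem to the existence of a consistent hypothesis is a classical strategy, and we borrow it. Pitt and Valiant (1988) used it for $k$-term DNF formulas, Blum and Rivest (1988) for three-node networks, and Nock (2002) for committees of voting rules. Beygelzimer et al. (2019) showed that consistency is hard for three-class linear classifiers when a label may only exclude a class. In our setting every instance is fully labeled, and the choice of a color comes from the outdegree bound.

## 3. The Index Learning Problem

We recall the setting of Madani et al. (2009). We restrict it to Boolean features and one class per instance, which only strengthens a hardness result.

### 3.1 Index Definition and Use

A *sample* is a finite collection of instances. An *instance* $x$ is a set of active features, labeled with a true class $c_x$. An *index* assigns a weight $w_{f,c}\ge 0$ to every feature $f$ and class $c$. Feature $f$ is *connected* to $c$ if $w_{f,c}>0$, and its *outdegree* is the number of classes to which it is connected. The score of class $c$ on $x$ is

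$$s_c(x)=\sum_{f\in x} w_{f,c}.$$

(The feature ratings of Madani et al. can be absorbed into the weights.) The classes with positive score are retrieved and listed by decreasing score. Madani et al. leave ties unspecified. We break them by any fixed order of the classes, and show in Section 5.3 that the theorem does not depend on this choice.

### 3.2 Evaluating an Index

Let $k_x$ be the position of $c_x$ in the list, with $k_x=\infty$ if $c_x$ is not retrieved. The *accuracy* $R_1$ is the fraction of instances with $k_x=1$. The *harmonic rank* $HR$ is the reciprocal of the average of $1/k_x$. Call an index *perfect* if $k_x=1$ for every instance. By definition $R_1\le 1\le HR$, and

$$R_1=1 \iff \text{the index is perfect} \iff HR=1. \tag{1}$$

### 3.3 Computational Complexity

**Theorem 1 (Madani et al., 2009)** *Fix any integer $d\ge 1$. Given a sample, it is NP-hard to maximize $R_1$, and NP-hard to minimize $HR$, over the indices in which every feature has outdegree at most $d$.*

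By (1), it suffices to prove the following stronger statement.

**Theorem 2** *Fix any integer $d\ge 1$. It is NP-hard to decide whether a sample with $d+2$ classes has a perfect index in which every feature has outdegree at most $d$.*

## 4. A Reduction from Coloring

We first motivate the construction by looking at a single feature, and then give the proof.

### 4.1 What a Single Feature Leaves Out

Think of $d+1$ of the classes as colors. A feature of outdegree at most $d$ must leave out some color, and we assign it that color. If all the features in a set receive color $c$, the set casts no vote for $c$. To forbid this, we use a pair of instances: one on which $c$ must lose, and the same instance with the set added, on which $c$ must win.

### 4.2 The Proof

The only outside fact we use is the NP-completeness of HYPERGRAPH $q$-COLORING for every fixed $q\ge 2$. The input is a set $V$ of $n\ge1$ vertices and a family $E$ of nonempty subsets of $V$. The question is whether $V$ has a *proper* $q$-coloring, that is, an assignment of one of $q$ colors to each vertex under which no $e\in E$ is monochromatic. For $q=2$ this is SET SPLITTING (Lovász, 1973), and for $q\ge3$ it includes GRAPH $q$-COLORABILITY (see Garey and Johnson, 1979, problems SP4 and GT4).

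**Proof of Theorem 2** Let $(V,E)$ be an input to HYPERGRAPH $(d+1)$-COLORING. The classes are the colors $1,\dots,d+1$ and one more class, $0$. The features are the vertices and new features $f_0,f_1,\dots,f_{d+1}$. For each color $c$, the sample contains

$$x_c=\{f_0,f_c\}\ \text{ with class } 0,\qquad\text{and}\qquad x_c\cup e\ \text{ with class } c,\ \text{ for each } e\in E.$$

This sample can be built in polynomial time.

Suppose a proper coloring is given. Connect $f_0$ to class $0$ with weight $n+\frac12$, and connect $f_c$ to $c$ with weight $n$ for each color $c$. Connect each vertex, with weight $1$, to the $d$ colors other than its own. On $x_c$, class $0$ wins by $n+\frac12$ to $n$. On $x_c\cup e$, some vertex of $e$ is not colored $c$, so $c$ scores at least $n+1$, while class $0$ scores $n+\frac12$ and every other class at most $n$. The index is therefore perfect, and its outdegrees are at most $d$.

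Conversely, suppose a perfect index with outdegrees at most $d$ is given. Assign each vertex one of the $d+1$ colors to which it is not connected. If all vertices of some $e\in E$ had color $c$, then adding $e$ to $x_c$ would leave the score of $c$ unchanged and would not lower the score of $0$. Class $0$ is first on $x_c$, so $c$ could not be first on $x_c\cup e$, a contradiction. Hence the coloring is proper. ■

## 5. Consequences and Variations

Theorem 1 is now proved. We add one consequence and examine the roles of the number of classes and of ties.

### 5.1 Approximating the Loss

Measure the loss of an index by $1-R_1$ or by $HR-1$. An algorithm whose loss is within any finite factor of the optimum must return a perfect index whenever one exists. By Theorem 2, no such algorithm runs in polynomial time unless P = NP. This answers the question on approximating the loss in Appendix A of Madani et al. (2009). It does not address their companion question on approximating the accuracy.

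### 5.2 The Number of Classes

The number $d+2$ in Theorem 2 cannot be lowered unless P = NP.

**Lemma 3** *If the number of classes is between $2$ and $d+1$, one can decide in polynomial time whether a perfect index with outdegrees at most $d$ exists.*

**Proof** Consider the linear program with constraints $w\ge0$ and $s_{c_x}(x)\ge s_c(x)+1$ for all $x$ and all $c\ne c_x$. Given a solution, subtract $\min_c w_{f,c}$ from all the weights of each feature $f$. Score differences are unchanged and each feature now has a zero weight, so the result is perfect with outdegrees at most $d$.

Conversely, given a perfect index, add $\varepsilon_c$ to every $w_{f,c}$, where the $\varepsilon_c>0$ are sufficiently small and strictly decrease along the tie-breaking order. Every true class now wins strictly, and scaling up gives a solution of the program. ■

Thus a reduction with only two classes has to deal with imperfect indices. Madani et al. note that two classes suffice for their theorem. For completeness, Appendix A proves this refinement for every outdegree bound.

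**Proposition 4** *With two classes, maximizing $R_1$ and minimizing $HR$ are NP-hard for each fixed outdegree bound $d\ge1$, and also with no bound.*

### 5.3 Ties

A small change to the sample, described in Appendix B, removes our convention on ties.

**Proposition 5** *Theorem 1 holds under every rule for breaking ties, even one that always favors the true class.*

## 6. Conclusions

A feature with at most $d$ connections must omit one of any $d+1$ classes, and coordinating these omissions is a coloring problem. This observation gives the NP-hardness of index learning for both objectives and all constant outdegree bounds, even when the only question is whether a perfect index exists. The proof says nothing about constant-factor approximation of the accuracy, which would require a different argument.

## Appendix A. Two Classes

The sample below is that of Madani et al. (2009), specialized to graphs. The analysis follows the style of hardness proofs for halfspaces (e.g., Höffgen et al., 1995), and we claim no new idea in it.

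**Proof of Proposition 4** Computing the size $\tau$ of a smallest vertex cover of a graph is NP-hard (Garey and Johnson, 1979, problem GT1). Given a graph, take its vertices as features. Create an instance $\{u,v\}$ of class $1$ for each edge $uv$, and an instance $\{v\}$ of class $2$ for each vertex $v$.

For accuracy, let an instance lose $1$ if $k_x\neq1$ and $0$ otherwise. For $HR$, let it lose $1-1/k_x$. Either objective amounts to minimizing the total loss. Put $\lambda=\frac12$ if the objective is $HR$ and $d\ge2$ (including $d=\infty$), and $\lambda=1$ otherwise. We show that the minimum total loss is $\lambda\tau$.

Given a smallest cover, connect its vertices to class $1$ with weight $3$, and all other vertices to class $2$ with weight $1$. If $d\ge2$, also connect the cover vertices to class $2$ with weight $1$. On each edge, class $1$ scores at least $3$ and class $2$ at most $2$. Only the singletons of the cover incur a loss, and each loses $\lambda$.

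Conversely, given any index, call an instance *bad* if it loses at least $\lambda$. We claim that for each edge $uv$, one of $\{u\}$, $\{v\}$, $\{u,v\}$ is bad. Suppose neither singleton is bad.

- If $d=1$, then $u$ and $v$ are connected only to class $2$. Class $1$ is not retrieved on $\{u,v\}$, so this instance loses $1$.
- If $d\ge2$, an instance is bad exactly when $k_x\neq1$. So class $2$ is first on both singletons. Since scores add, it is also first on $\{u,v\}$, which is therefore bad.

Choosing one vertex from each bad instance now gives a vertex cover. There are thus at least $\tau$ bad instances, and the total loss is at least $\lambda\tau$. ■

## Appendix B. Arbitrary Tie Breaking

**Proof of Proposition 5** Take $d$ copies of the sample of Section 4.2. The copies share class $0$, but each has its own features and colors. Add one new feature $g$ to every instance $x_c\cup e$ of every copy, and add the instance $\{g\}$ with class $0$.

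Given a proper coloring, use the earlier weights in each copy, and connect $g$ to class $0$ with weight $\frac14$. Since $n+\frac34<n+1$, every true class wins strictly.

Conversely, in a perfect index the instance $\{g\}$ forces $w_{g,0}>0$. Then $g$ has at most $d-1$ other connections, so in some copy it is connected to no color. Color the vertices of that copy as before. If some $e\in E$ had only color $c$, then

$$s_c(x_c\cup e\cup\{g\})=s_c(x_c)\le s_0(x_c)<s_0(x_c\cup e\cup\{g\}),$$

and no tie-breaking rule could rank $c$ first on this instance. Hence the coloring is proper, and (1) completes the proof. ■
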